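# Sharp Suboptimality Thresholds for QMIX under Uniform and ε-Greedy Visitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic value factorisation makes decentralised execution easy, but it can discard a joint action that is far better than all the others. Suppose that $n$ agents have $k$ actions each, that one joint action pays $R+\delta$, and that the rest pay between $0$ and $R$. Mahajan et al. [1] stated a range of gaps $\delta$ for which QMIX fails under uniform visitation. For fixed $k$, that range is polynomial in $n$. We show that the true threshold is exponential, and we determine it with its leading constant, uniformly in $n$ and $k$. For $n\ge k\ln 2$, the optimum can be lost for gaps up to $(\tfrac12-o(1))k^{n/2}R$, and it maximises the learnt value for all gaps above $\tfrac12k^{n/2}R$. For adaptively sampled $\epsilon$-greedy data we find two sharp thresholds. Below the first, QMIX can fail from every start. Above the second, it retains the optimum from every start.

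## 1 Introduction

In cooperative *multi-agent reinforcement learning* (MARL), agents are often trained together but must act separately. QMIX [2] meets this requirement by learning a joint value that is monotone in one utility per agent. When the true value is not of this form, the best monotone approximation may rank the wrong joint action first.

Mahajan et al. [1] quantified this effect by asking how large an advantage the optimal action can have and still be lost. Their two theorems, for uniform and for $\epsilon$-greedy visitation, concern one family of matrix games and have no converse. Later work has explained the failure further and proposed remedies [3, 5, 6, 7]. To our knowledge, the size of the worst failure has remained unknown.

In this paper, we determine it. Under uniform visitation, we construct games in which QMIX loses an exponentially large advantage, and we prove that no game is worse by more than a factor $1+o(1)$. The same quantity is the worst-case approximation ratio of the best maximiser of the learnt value, over all nonnegative games. This ratio compounds over the steps of an episode. Our upper bound also shows that the ranges stated in [1] are too wide for some $n$ and $k$.

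We then treat $\epsilon$-greedy exploration with sampled data, allowing the behaviour to depend arbitrarily on the past. The threshold splits in two, and between the two values the outcome can be decided by the early data.

## 2 Background

A cooperative matrix game has $n\ge2$ agents, actions $U=\{1,\dots,k\}$ with $k\ge2$, and a shared payoff $Q:U^n\to\mathbb R$.

**QMIX [2]** represents functions $q(u)=F(q_1(u_1),\dots,q_n(u_n))$, where $F$ is nondecreasing in each argument. Call this class $\mathcal M$. A *greedy action* of $q$ is a tuple of maximisers of the utilities $q_i$ in some representation.

By an *order* we mean a product $\preceq$ of $n$ total orders on $U$. A function lies in $\mathcal M$ exactly when it is nondecreasing for some order, which we call *compatible* with it. Every greedy action is the top element of a compatible order.

As in [1, 3, 7], we take training to be exact. Given visitation weights $w$, a *fit* is any minimiser over $\mathcal M$ of
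$$L(q)=\sum_{u}w(u)\,(Q(u)-q(u))^2 .$$
*Uniform visitation* means $w\equiv1$.

**$\epsilon$-greedy visitation.** In round $t$ a *centre* $\hat u_t\in U^n$ is chosen from the past by any rule. Independently, each agent plays its coordinate of $\hat u_t$ with probability $1-\epsilon(t)$, and a uniformly random action otherwise. A *fit at time $T$* uses the visit counts of the first $T$ rounds as weights. The centre $\hat u_{T+1}$ is *on-policy* if it is a greedy action of a fit at time $T$.

## 3 Analysis

We label the actions so that the optimal joint action is $u^*=(1,\dots,1)$.

**Definition 1 (Gap games).** For $R,\delta>0$, an *$(R,\delta)$-game* has $Q(u^*)=R+\delta$ and $0\le Q(u)\le R$ for all $u\ne u^*$. A fit $q$ *misses* $u^*$ if $q(u^*)<\max q$. It *isolates* $u^*$ if $u^*$ is its only maximiser.

If a fit misses $u^*$, every greedy action is $\delta$-suboptimal, meaning that it pays at least $\delta$ less than $u^*$. If a fit isolates $u^*$, the greedy action is optimal. The games of [1] are $(R,\delta)$-games.

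All our thresholds are values of one function. For $0<p<1$, put
$$\xi=1-(1-p)^n,\qquad \theta=\min\{\xi,\tfrac12\},\qquad \sigma(p)=\sqrt{\theta(1-\theta)\,p^{-n}} .$$
Thus $\sigma=\frac12p^{-n/2}$ when $np\ge\ln2$, and $\sigma\sim\sqrt{np^{1-n}}$ as $np\to0$. To state the error terms, define
$$\underline\sigma=\begin{cases}\sigma-1,&\xi\le\frac12,\\[2pt] \big(1-\frac{16}{(n-1)^2}\big)\sigma-1,&\xi>\frac12,\end{cases}\qquad\quad \bar\sigma=\sqrt{\min\{\sigma^2+p^{1-n},\ \xi p^{-n}\}} .$$
Lemma 2 shows that $\underline\sigma/\sigma\to1$ as $\sigma\to\infty$, and that $\sigma\le\bar\sigma\le\sigma\sqrt{1+4\sqrt p}$. Throughout, $\sigma_0$ is a sufficiently large absolute constant.

**Theorem 1 (Uniform visitation).** *Let $n,k\ge2$ and $p=1/k$. Under uniform visitation:*

*(a) If $\sigma\ge\sigma_0$ and $R+\delta<\underline\sigma R$, there is an $(R,\delta)$-game in which every fit misses $u^*$.*

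*(b) In every $(R,\delta)$-game, no fit misses $u^*$ if $\delta>\sigma R$, and every fit isolates $u^*$ if $\delta>\bar\sigma R$.*

*(c) For every payoff $Q\ge0$, every fit has a maximiser that pays at least $\max Q/(1+\sigma)$.*

*(d) Let $0\le s<n$ and $A=\sum_{j\le s}\binom nj(k-1)^{n-j}$. Consider the game that pays $R+\delta$ at $u^*$, pays $R$ when at most $s$ agents play action 1, and pays $0$ otherwise. If $(1+\delta/R)^2<A(1-A/k^n)-1$, every greedy action of every fit is $\delta$-suboptimal.*

*Proof.* See Appendix A.4. ∎

The threshold for missing the optimum is therefore $(1+o(1))\,\sigma(1/k)R$, however $k^n$ tends to infinity. When $(1-1/k)^n\ge\frac12$, the lower and upper bounds differ by only $2R$. Part (a) also shows that the ratio in (c) is asymptotically optimal. The threshold for the greedy action itself agrees with this one up to a factor $1+O(k^{-1/2})$.

For comparison, Theorem 1 of [1] claims failure for $k\ge3$ and
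$$\frac{\delta}{R}\le\sqrt{\frac{a(b+1)}{a+b}}-1,\qquad b+1=\binom{n+k-2}{n},\quad a=k^n-b-1 .$$
For fixed $k$ this is $O(n^{(k-2)/2})$. Table 1 gives some values.

| $(n,k)$ | Failure claimed in [1] up to | Failure by Theorem 1(d) up to | Never missed above | Always isolated above |
|---|---|---|---|---|
| $(11,2)$ | not covered | 21.6 | 22.7 | 39.2 |
| $(8,3)$ | 2.0 | 39.4 | 40.5 | 61.9 |
| $(10,4)$ | 7.1 | 510.3 | 512 | 724.1 |
| $(2,20)$ | 9 | 4.8 | 6.0 | 6.3 |

*Table 1: Thresholds on $\delta/R$ under uniform visitation.*

The last row shows that Theorem 1 of [1] does not hold as stated for all $n$ and $k$. Its proof considers only approximations with three levels. This excludes fits that move action 1 to the top while preserving the order of the other actions.

We now turn to $\epsilon$-greedy visitation. At exploration rate $\upsilon$, an agent plays action 1 with probability
$$p_+=1-\upsilon+\upsilon/k\qquad\text{or}\qquad p_-=\upsilon/k,$$
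according to whether or not its coordinate of the centre is 1.

**Theorem 2 ($\epsilon$-greedy visitation).** *Let $\epsilon(t)\ge\upsilon>0$ for all $t$. Fix $T_0\ge1$ and $0<\eta<1$, and put $\lambda=\frac{1+\eta}{1-\eta}$. Each conclusion below holds simultaneously for all fits at all times $T\ge T_0$, with probability at least*
$$1-2k^n\exp\big(-\eta^2\,T_0\,(\upsilon/k)^n/3\big).$$

*(a) (Failure from every start.) If $\sigma(p_+)\ge\sigma_0$ and $\lambda(R+\delta)<\underline\sigma(p_+)R$, there is an $(R,\delta)$-game in which the fit misses $u^*$, whatever rule chooses the centres.*

*(b) (A good start persists.) Let $\epsilon\equiv\upsilon$, and take any $(R,\delta)$-game. If $\delta>\lambda\sigma(p_+)R$ and all centres equal $u^*$, the fit does not miss $u^*$. If $\delta>\lambda\bar\sigma(p_+)R$, the first $T_0$ centres equal $u^*$, and later centres are on-policy, the fit isolates $u^*$.*

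*(c) (A bad start persists.) Let $\epsilon\equiv\upsilon$. If $\sigma(p_-)\ge\sigma_0$ and $\lambda(R+\delta)<\underline\sigma(p_-)R$, there is an $(R,\delta)$-game with the following property. If the first $T_0$ centres have no coordinate equal to 1 and later centres are on-policy, the fit misses $u^*$.*

*(d) (Recovery from every start.) In every $(R,\delta)$-game, whatever rule chooses the centres, the fit does not miss $u^*$ if $\delta>\lambda\sigma(p_-)R$. It isolates $u^*$ if $\delta>\lambda\bar\sigma(p_-)R$.*

*Proof.* See Appendix A.5. ∎

Since $\lambda$ can be arbitrarily close to 1, part (b) matches (a), and part (d) matches (c). For $n\ge(k/\upsilon)\ln 2$ the two thresholds on $\delta/R$ are
$$\sigma(p_+)=\tfrac12\,(1-\upsilon+\upsilon/k)^{-n/2}\qquad\text{and}\qquad\sigma(p_-)=\tfrac12\,(k/\upsilon)^{n/2}.$$
Raising $\upsilon$ raises the first, which supports the observation in [1] that exploration can hurt. It also lowers the second, so exploration removes traps. The two meet at $\upsilon=1$.

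Theorem 2 of [1] claims a range that contains $\delta/R\le\sqrt a-1$ and lies below $\sqrt2\,k^{n/2}$. For fixed $\upsilon<1$, part (c) exceeds this exponentially in $n$, from a bad start. The claimed range is not valid in general: part (d) contradicts it at $n=2$, $k=20$, $\upsilon=1$, $\delta=9R$.

Finally, the loss compounds over time. Consider a finite, fully observable, undiscounted $m$-step task with nonnegative rewards. Set $q_{m+1}=0$. In each state $x$, let $q_j(x,\cdot)$ be a fit, under uniform visitation, to the expected value of the reward plus $\max q_{j+1}(x',\cdot)$, where $x'$ is the next state.

**Corollary 1 ($m$-step tasks).** *Let $p=1/k$. Some policy that always plays a maximiser of $q_j$ earns at least $(1+\sigma)^{-m}$ times the optimal return. If $\sigma\ge\sigma_0$ and $1<H<\underline\sigma$, there is a task in which every such policy earns at most $H^{-m}$ times the optimal return.*

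*Proof.* See Appendix A.6. ∎

**Remark.** Theorem 1(c) has to refer to the best maximiser, because without a gap the greedy action has no guarantee. For $k\ge3$, let $Q=1$ when some but not all agents play action 1, and $Q=0$ otherwise. Let $X$ be the set where some agent plays action 1. The function $(1-1/|X|)\mathbf 1_X\in\mathcal M$ has loss $1-1/|X|<1$. An order in which some agent does not rank action 1 first misranks $(k-1)^{n-1}\ge2$ disjoint pairs, each costing at least $\frac12$. So the greedy action is always $(1,\dots,1)$, which pays $0$.

## 4 Methodology

Both theorems follow from two deterministic propositions.

Suppose that some positive multiple of $w$ lies pointwise between $\mu$ and $\lambda\mu$, where $\mu$ is a finite mixture of product distributions with full support. We call $w$ *$(p,\lambda)$-low* if, in every component of $\mu$, every agent plays action 1 with probability at most $p$. We call $w$ *$(p,\lambda)$-high* if all these probabilities are at least $p$.

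Our hard games punish partial coordination. A *family* $\mathcal D$ is a downward-closed collection of sets of agents that contains $\emptyset$ and omits the full set. Let
$$f(u)=\mathbf 1\big[\{i:u_i=1\}\in\mathcal D\big].$$
Then $f(u^*)=0$, and $f\in\mathcal M$, as one sees by ranking action 1 last. Let $V$ be the variance of $f$ when the agents independently play action 1 with probability $p$. Put $S=\sqrt{Vp^{-n}}$.

**Proposition 1 (Failure).** *Let $w$ be $(p,\lambda)$-low, and let $Q=f+H\mathbf 1_{\{u^*\}}$ with $H>0$.*

*(i) For any family, if $\lambda^2H^2<S^2-1$, then $u^*$ is not a greedy action of any fit.*

*(ii) If $\sigma(p)\ge\sigma_0$, there is a family, depending only on $n$ and $p$, for which $\lambda H<\underline\sigma(p)$ implies that every fit misses $u^*$. If also $p\le\frac12$, no coordinate of any greedy action equals 1.*

The difficulty is to control all $(k!)^n$ orders at once. We condition on which agents play an action ranked above action 1. Given this information, $f$ is nonincreasing, so it cannot be positively correlated with the fit. If the information explains little of the variance of $f$, the fit approximates $f$ badly. If it explains much, then a lot of weight with payoff zero lies above $u^*$, and a high value at $u^*$ is expensive.

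**Proposition 2 (Recovery).** *Let $w$ be $(p,\lambda)$-high, and let $q$ be a fit.*

*(i) If $Q\ge0$, then $Q(u^*)\le(1+\sqrt\lambda\,\sigma(p))\max q$.*

*(ii) In an $(R,\delta)$-game, $q$ does not miss $u^*$ if $\delta>\sqrt\lambda\,\sigma(p)R$. It isolates $u^*$ if $\delta>\sqrt\lambda\,\bar\sigma(p)R$.*

Here we move action 1 to the top of every agent's order and bound the cost of restoring monotonicity.

## 5 Related Work

The closest work is that of Mahajan et al. [1]. The question, the form of the games, and the idea that centring exploration on $u^*$ is the most favourable case all come from there. Their proof for $\epsilon$-greedy visitation uses the frequencies of joint exploration, whereas we analyse agents that explore independently. For $n=2$, $k=3$ and $\mathcal D=\{\emptyset\}$, our game has the pattern of the example of Son et al. [4].

Rashid et al. [3] formalise QMIX as a projection and prove that suitable reweighting recovers the optimum. Both [1] and [3] compare a fit with a function that is constant apart from one spike. That comparison already shows that a gap of order $k^{n/2}R$ suffices under uniform visitation. Proposition 2 refines it, which is necessary to obtain the right order when $k\gg n$.

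Wang et al. [5] study how the data distribution affects factorised fitted Q-iteration. Wan et al. [6] and Tao et al. [7] study greedy actions that reproduce themselves under $\epsilon$-greedy data and show that suboptimal ones occur. Theorem 2 gives the gaps at which such persistence begins and ends. Hu et al. [8] analyse the learning dynamics without the monotonicity constraint.

In statistics, $\mathcal M$ is the model of isotonic regression with unknown permutations [9]. Our tools are classical: the level-set property of isotonic fits [10], Harris's inequality [11], and the biased Fourier expansion [12]. The variance shares $\phi_i$ in Appendix A.3 are the Shapley values studied by Owen [13].

## 6 Conclusion and Future work

We have found the asymptotically exact gaps at which QMIX can miss the optimal action, under uniform and under $\epsilon$-greedy visitation. The results assume exact minimisation, and they do not describe gradient training. We have not optimised $\sigma_0$ or the burn-in $T_0$. The leading constant for isolating the optimum is determined here only as $p\to0$. For other $p$ our bounds leave a factor of at most $\sqrt5$, and it would be interesting to close it.

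## References

[1] A. Mahajan, T. Rashid, M. Samvelyan, S. Whiteson. MAVEN: Multi-agent variational exploration. *NeurIPS*, 2019.

[2] T. Rashid, M. Samvelyan, C. Schroeder de Witt, G. Farquhar, J. Foerster, S. Whiteson. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. *ICML*, 2018.

[3] T. Rashid, G. Farquhar, B. Peng, S. Whiteson. Weighted QMIX: Expanding monotonic value function factorisation for deep multi-agent reinforcement learning. *NeurIPS*, 2020.

[4] K. Son, D. Kim, W. J. Kang, D. Hostallero, Y. Yi. QTRAN: Learning to factorize with transformation for cooperative multi-agent reinforcement learning. *ICML*, 2019.

[5] J. Wang, Z. Ren, B. Han, J. Ye, C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021.

[6] L. Wan et al. Greedy based value representation for optimal coordination in multi-agent reinforcement learning. *ICML*, 2022.

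[7] L. Tao, Y. Wang, H. Jing, J. Fu, M. Kang, S. Chen, N. Zheng. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297, 2026.

[8] T. Hu, Y. Cui, R. Tang, B. Luo, K. Li. Beyond monotonicity: Revisiting factorization principles in multi-agent Q-learning. *AAAI*, 2026.

[9] A. Pananjady, R. J. Samworth. Isotonic regression with unknown permutations: Statistics, computation, and adaptation. arXiv:2009.02609, 2020.

[10] T. Robertson, F. T. Wright, R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[12] R. O'Donnell. *Analysis of Boolean Functions*, Section 8.4. Cambridge University Press, 2014.

[13] A. B. Owen. Sobol' indices and Shapley value. *SIAM/ASA J. Uncertainty Quantification* 2, 2014.

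## A Proofs

We write $r=(1-p)/p$ and $w^*=w(u^*)$.

### A.1 Preliminaries

**Lemma 1.** *Let $w>0$ and let $q$ be a fit. On each level set of $q$, the value of $q$ is the $w$-weighted mean of $Q$.*

*Proof.* A small change of either sign in the value on one level set keeps $q$ in $\mathcal M$. So the derivative of $L$ in that direction vanishes. ∎

**Lemma 2.** *We have $\sigma^2\ge p^{1-n}/4$ and $\sigma\le\bar\sigma\le\sigma\sqrt{1+4\sqrt p}$. If $\sigma\to\infty$ with $\xi>\frac12$, then $n(1-p)\to\infty$. In particular, $\underline\sigma/\sigma\to1$ whenever $\sigma\to\infty$.*

*Proof.* If $\xi\le\frac12$, then $\xi\ge np(1-p)^{n-1}\ge np/2$. Hence in all cases
$$\theta(1-\theta)\ge\tfrac14\min\{np,1\}\ge p/4 .$$
Also $\theta(1-\theta)\le\xi$, so $\sigma\le\bar\sigma$.

If $np\ge\sqrt p$, the display gives $p^{1-n}\le4\sqrt p\,\sigma^2$. Otherwise $\xi\le np<\sqrt p<\frac12$, and $\xi p^{-n}=\sigma^2/(1-\xi)\le(1+2\sqrt p)\sigma^2$. This proves the upper bound on $\bar\sigma$.

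Let $\xi>\frac12$. Then $p>1/(2n)$ and $4\sigma^2=p^{-n}<(2n)^n$, so $n\to\infty$ with $\sigma$. If $p\le\frac12$, then $n(1-p)\ge n/2$. Otherwise $n(1-p)\ge nr/2\ge\frac12\ln(4\sigma^2)$. ∎

### A.2 Recovery

*Proof of Proposition 2.* Let $X=\{u:u_i=1\text{ for some }i\}$. For a product distribution $\mu$, both $\mu(X)/\mu(u^*)$ and $\mu(X^c)/\mu(u^*)$ are polynomials with nonnegative coefficients in the odds $(1-\mu_i(1))/\mu_i(1)$. These odds are at most $r$. Summing over the components of the mixture gives
$$w(X)\le\lambda\xi p^{-n}w^*,\qquad w(X^c)\le\lambda(1-\xi)p^{-n}w^*. \tag{1}$$
With $c_0=1-\theta\ge\frac12$, it follows that
$$c_0^2\,w(X)+(1-c_0)^2\,w(X^c)\le\lambda\sigma^2w^*. \tag{2}$$

Fix an order $\preceq$ compatible with $q$. Obtain $\preceq'$ by moving action 1 to the top for every agent. For a real number $c$, let $g_c$ equal $c$ on $X$ and $\min\{q,c\}$ off $X$. The set $X$ is upward closed for $\preceq'$, and the two orders agree off $X$. Hence $g_c$ is nondecreasing for $\preceq'$. It remains so if its value at $u^*$ is increased.

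**Part (i).** By Lemma 1, $q\ge0$, and $q\equiv0$ forces $Q\equiv0$. So we may scale to $\max q=1$ and assume $H=Q(u^*)>1$. We modify $q$ in three steps.

1. Replace $q$ by $\min\{q,c_0\}$. By Lemma 1 the cross term vanishes, so the loss rises by $\sum w\,(q-c_0)_+^2$. This is at most $(1-c_0)^2$ per unit weight on $\{q>c_0\}$.
2. Raise the value to $c_0$ on $X\cap\{q<c_0\}$, obtaining $g_{c_0}$. The cost per unit weight is $(c_0-q)(c_0+q-2Q)\le c_0^2$.
3. Raise the value at $u^*$ to $H$. This saves $w^*(H-c_0)^2$.

The first two steps charge disjoint sets, and $1-c_0\le c_0$. Their total cost is therefore at most the left side of (2). Optimality of $q$ gives $(H-c_0)^2\le\lambda\sigma^2$, which proves (i).

**Part (ii).** Scale to $R=1$ and put $H=1+\delta$. If $\delta>\sqrt\lambda\sigma$, part (i) gives $h:=\max q>1$. By Lemma 1 the top level set then contains $u^*$, so $q$ does not miss $u^*$.

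Now suppose $\delta>\sqrt\lambda\bar\sigma$. Let $B=\{u:u\succeq u^*\}$ and $\bar q=\min\{q,1\}$. We have $q=h$ on $B$. Replacing $q$ by $\bar q$ off $B$ preserves monotonicity, and it strictly lowers the loss if it changes anything. Hence $q=\bar q$ off $B$, and it suffices to show that $B=\{u^*\}$.

Assume instead that $J=w(B)/w^*>1$. Let $Y=\{u:u\not\preceq u^*\}$. For a product component $\mu$, let $\alpha_i$ be the probability that agent $i$ plays an action ranked strictly above action 1. Then $\mu(Y)\le\sum_i\alpha_i$ and $\mu(B\setminus\{u^*\})\ge p^{n-1}\sum_i\alpha_i$. Therefore
$$w(Y)\le\lambda p^{1-n}(J-1)w^*. \tag{3}$$

Let $\wedge$ be the coordinatewise minimum for $\preceq$. The map $u\mapsto u\wedge u^*$ is monotone from $\preceq'$ to $\preceq$. So for $c\in[0,1]$ the function
$$G(u^*)=H,\qquad G(u)=\max\{g_c(u),\ \bar q(u\wedge u^*)\}\quad(u\ne u^*)$$
lies in $\mathcal M$. Compare $G$ with $\bar q$ at a point $u\ne u^*$.

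- If $G>\bar q$, then $u\in X$ and $G=c$. The squared error rises by at most $c^2$, as in step 2 above.
- If $G<\bar q$, then $u\in Y$. Since $G\ge\min\{\bar q,c\}$, also $G\ge c$. As $Q\le1$, the squared error rises by $(\bar q-G)(2Q-G-\bar q)\le(1-G)^2\le(1-c)^2$.

Call these two disjoint sets of points $X'\subseteq X$ and $Y'\subseteq Y$. On $B\setminus\{u^*\}$ we have $(Q-q)^2\ge(Q-\bar q)^2+(h-1)^2$. Thus $L(q)\le L(G)$ yields
$$c^2w(X')+(1-c)^2w(Y')\ \ge\ w^*\big[(H-h)^2+(J-1)(h-1)^2\big]\ \ge\ w^*\delta^2(1-1/J),$$
where the last step minimises over $h$.

Taking $c=c_0$ and using (2) gives $\delta^2(1-1/J)\le\lambda\sigma^2$. Taking $c=0$ and using (3) gives $\delta^2/J\le\lambda p^{1-n}$. Adding these, $\delta^2\le\lambda(\sigma^2+p^{1-n})$.

Taking $c=1-1/J$ and using (1), (3) and $p\le\xi$ gives
$$\delta^2(1-1/J)\le\lambda\xi p^{-n}\big[(1-1/J)^2+(J-1)/J^2\big]=\lambda\xi p^{-n}(1-1/J).$$
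Together these bounds give $\delta^2\le\lambda\bar\sigma^2$, a contradiction. ∎

### A.3 Failure

Let the agents independently play action 1 with probability $p$. The variables $\chi_i=(p-\mathbf 1[u_i=1])/\sqrt{p(1-p)}$ are independent, with mean 0 and variance 1. Expand $f=\sum_I\hat f(I)\prod_{i\in I}\chi_i$, and put
$$\beta=\Pr(f=0),\qquad \phi_i=\sum_{I\ni i}\frac{\hat f(I)^2}{|I|},\qquad\text{so that}\qquad\sum_i\phi_i=V=\beta(1-\beta).$$
Let $\pi_i$ be the probability that, given the other agents' actions, $f$ depends on $u_i$. Conditioning on those actions gives
$$\hat f(\{i\})^2=p(1-p)\pi_i^2,\qquad \sum_{I\ni i}\hat f(I)^2=p(1-p)\pi_i .$$
Hence
$$p(1-p)\pi_i^2\le\phi_i\le p. \tag{4}$$
For $\tau\in[0,1]^n$, define
$$d=\sum_i(1-\tau_i),\qquad W=\sum_i(1-\tau_i)\phi_i,\qquad \ell=V/W\in[1,\infty].$$
Finally, let $d_0=\max\{\frac12,\frac1r\}$.

**Lemma 3.** *If $\sigma\ge\sigma_0$, there is a family with no set of size $n-1$ and with $S\ge\max\{\underline\sigma+1,4e\}$, such that $d\ge d_0$ implies*
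$$\ell\le\sqrt S\qquad\text{and}\qquad \ell\le\max\{1+r(n-d),\ \beta p^{d-n}\}.$$

*Proof.* **Construction.** If $\xi\le\frac12$, take $\mathcal D=\{\emptyset\}$, so that $S=\sigma$.

If $\xi>\frac12$, then $n$ and $n(1-p)$ are large by Lemma 2. Let $Z\sim\mathrm{Bin}(n,p)$, and let $s$ be least with $\Pr(Z\le s)\ge\frac12$. Then $s\ge1$, and Chebyshev's inequality for $n-Z$ gives $s\le n-2$. Start with all sets of size less than $s$, and add sets of size $s$ as follows.

- If $s\ge2$, add whole orbits under cyclic shifts of the agents until $\Pr(f=1)\ge\frac12$. Each orbit has probability at most $n/\binom ns\le2/(n-1)$.
- If $s=1$, add $\{1\},\dots,\{j\}$, with $j\ge2$ least such that $\Pr(f=1)\ge\frac12$. Each singleton has probability at most $1/n$.

Either way $|\beta-\frac12|\le2/(n-1)$. Therefore
$$S=\sqrt{4V}\,\sigma\ge4V\sigma\ge\big(1-16/(n-1)^2\big)\sigma .$$
This proves the lower bounds on $S$ when $\sigma_0$ is large.

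**The cases $\xi\le\frac12$ and $s\ge2$.** The family is invariant under cyclic shifts, so $\phi_i=V/n$ and $\ell=n/d$. Since $d\ge1/r$,
$$\ell=1+(n-d)/d\le1+r(n-d).$$
Lemma 2 gives $4\sigma^2\ge(1+r)^{n-1}\ge2^{(n-1)\min\{1,r\}}$. Hence $\ell\le n/d_0\le2n\min\{1,r\}=O(\log\sigma)$. This is at most $\sqrt S$ when $\sigma_0$ is large.

**The case $s=1$.** Here $np\ge\xi>\frac12$. Since $\Pr(Z\le1)\ge\frac12$, Chebyshev's inequality gives $np\le4$. As $n$ is large, $V\ge\frac15$ and $\beta\ge\frac13$.

For each $i$, the family contains a singleton $\{i'\}$ with $i'\ne i$, and it omits $\{i,i'\}$. Hence $\pi_i\ge p(1-p)^{n-2}$, and (4) gives $\phi_i=\Omega(n^{-3})$. Since $d\ge\frac12$, we get $\ell\le n^4$ for large $n$. As $S^2\ge(n/4)^n/5$, it follows that $\ell\le\sqrt S$.

Put $t=n-d=\sum_i\tau_i$. If $t\le5$, then (4) gives $W\ge V-pt\ge V(1-5pt)$. For large $n$ this yields $\ell\le1+10pt\le1+rt$. If $t>5$, then $\beta p^{-t}\ge\frac13(n/4)^5\ge n^4\ge\ell$ for large $n$. ∎

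*Proof of Proposition 1.* Let $q$ be a fit and let $h=q(u^*)$. By Lemma 1, $h>0$.

**Step 1: reduction to one product distribution.** Since $f\in\mathcal M$ and $f(u^*)=0$,
$$0\ge L(q)-L(f)=\sum_uw(u)(f(u)-q(u))^2-2Hh\,w^* .$$
So the mixture $\mu$ satisfies $\mathbb E_\mu(f-q)^2\le2\lambda Hh\,\mu(u^*)$. By linearity, one of its product components does too.

In that component, raise each agent's probability of action 1 to $p$, and scale down its other probabilities proportionally. No ratio $\mu(u)/\mu(u^*)$ increases. We obtain a product distribution $\nu$ with $\nu_i(1)=p$ for all $i$ and
$$\mathbb E_\nu(f-q)^2\le2\lambda Hh\,p^n. \tag{5}$$
All expectations below are under $\nu$.

**Step 2: a bound for every order.** Fix any order $\preceq$ compatible with $q$. Let $y_i$ indicate that $u_i$ is ranked strictly above action 1. Put $\alpha_i=\mathbb Ey_i$ and $\tau_i=\alpha_i/(1-p)\in[0,1]$. This defines $d$, $W$ and $\ell$. We claim that
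$$\mathbb E(f-g)^2\ge W\quad\text{for every }g\text{ that is nondecreasing for }\preceq. \tag{6}$$

Given $y$, the law of $u$ is a product measure on a product of chains, and $f$ is nonincreasing there. Indeed, if $y_i=1$, then $f$ does not depend on $u_i$. If $y_i=0$, then action 1 is the top of the chain, and moving to it cannot increase $f$.

Harris's inequality [11] states that, under a product measure on a product of chains, a nonincreasing and a nondecreasing function have nonpositive covariance. Hence $\mathbb E[(f-g)^2\mid y]\ge\operatorname{Var}(f\mid y)$, and so
$$\mathbb E(f-g)^2\ge V-\operatorname{Var}(\mathbb E[f\mid y]).$$

The variables $\psi_i=\mathbb E[\chi_i\mid y_i]$ are independent and have mean zero, and $\psi_i=\sqrt{p/(1-p)}$ when $y_i=1$. Since $1-\alpha_i\ge p$,
$$\mathbb E\psi_i^2=\frac p{1-p}\cdot\frac{\alpha_i}{1-\alpha_i}\le\tau_i .$$
A product of numbers in $[0,1]$ is at most their mean. Therefore
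$$\operatorname{Var}(\mathbb E[f\mid y])=\sum_{I\ne\emptyset}\hat f(I)^2\prod_{i\in I}\mathbb E\psi_i^2\le\sum_i\tau_i\phi_i ,$$
which proves (6).

**Step 3: the cost of a high value at $u^*$.** Let $B=\{u:u\succeq u^*\}$ and $K=p^{-n}\nu(B\cap\{f=0\})\ge1$. Let $g=\min\{q,1\}$. We have $(f-q)^2\ge(f-g)^2$ everywhere. On $B\cap\{f=0\}$ the difference is at least $(h^2-1)_+$, because $q\ge h$ there. By (6),
$$p^{-n}\,\mathbb E(f-q)^2\ge S^2/\ell+(h^2-1)_+K .$$
If $\ell\le\min\{K,S\}$, the right side is at least $(S^2/\ell-\ell)+h^2\ell\ge2h\sqrt{S^2-\ell^2}$. With (5), this shows that
$$\ell\le\min\{K,S\}\quad\Longrightarrow\quad\lambda^2H^2\ge S^2-\ell^2. \tag{7}$$

If $u^*$ is a greedy action, choose the order with $u^*$ on top. Then $\tau=0$ and $\ell=1$. The hypothesis of (i) implies $S>1$ and contradicts (7). This proves (i).

**Step 4: proof of (ii).** Take the family of Lemma 3, so that $\lambda H<S-1$. We bound $K$ from below in two ways.

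First, $f$ vanishes at $u^*$ and wherever exactly one agent deviates from $u^*$. Hence $K\ge1+\sum_i\alpha_i/p=1+r(n-d)$.

Second, convexity gives $1-(1-p)x\ge p^x$ for $x\in[0,1]$, so
$$\nu(B)=\prod_i\big(1-(1-p)(1-\tau_i)\big)\ge p^d .$$
Given $B$, the agents are independent and each plays action 1 with probability at least $p$. Thus $\nu(f=0\mid B)\ge\beta$, and $K\ge\beta p^{d-n}$.

If $d\ge d_0$, Lemma 3 gives $\ell\le\min\{K,\sqrt S\}$. Then (7) gives $\lambda H\ge\sqrt{S^2-S}\ge S-1$, a contradiction. So every compatible order has $d<d_0$.

If $p\le\frac12$, then $d_0\le1$, so every $\tau_i$ is positive. No agent therefore ranks action 1 first, which is the last claim of (ii).

It remains to show, for any $p$, that $h<\max q$. If $d<\frac12$, then $\nu(B)\ge1-d\ge\frac12$. If $d<1/r$, then $\nu(B)\ge(1+r)^{-1/r}\ge1/e$. In both cases $\nu(B\cap\{f=0\})\ge\beta/e$. Suppose that $h=\max q$.

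- If $h\ge\frac12$, then $\mathbb E(f-q)^2\ge h^2\beta/e\ge hV/(2e)$.
- If $h<\frac12$, then $\mathbb E(f-q)^2\ge(1-\beta)/4\ge hV/2$.

Either way, (5) gives $\lambda H\ge S^2/(4e)\ge S$, a contradiction. ∎

### A.4 Uniform visitation

*Proof of Theorem 1.* Uniform weights are both $(1/k,1)$-low and $(1/k,1)$-high.

Part (a) is Proposition 1(ii) with $H=1+\delta/R$, after scaling the payoffs by $R$. Part (b) is Proposition 2(ii).

For (c), Proposition 2(i) gives $\max q\ge\max Q/(1+\sigma)$. By Lemma 1, some maximiser of $q$ pays at least $\max q$.

For (d), apply Proposition 1(i) to the family of all sets of size at most $s$. For this family $S^2=A(1-A/k^n)$. ∎

### A.5 $\epsilon$-greedy visitation

*Proof of Theorem 2.* Let $\mu_t$ be the conditional law of the joint action in round $t$, given the past and the centre. It is a product distribution in which every agent gives every action a probability in $[p_-,p_+]$. Let $w_T(u)$ be the visit count, and let $\Lambda_T(u)=\sum_{t\le T}\mu_t(u)\ge Tp_-^n$.

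For each $u$ and each real $z$, the process
$$\exp\big(z\,w_T(u)-(e^z-1)\Lambda_T(u)\big)$$
is a nonnegative supermartingale started at 1. By Ville's inequality, it ever reaches $e^x$ with probability at most $e^{-x}$.

Take $z=\ln(1\pm\eta)$, and use $(1\pm\eta)\ln(1\pm\eta)\mp\eta\ge\eta^2/3$. A union bound over $u$ and the two signs shows that, with the probability stated in the theorem,
$$(1-\eta)\Lambda_T(u)\le w_T(u)\le(1+\eta)\Lambda_T(u)\qquad\text{for all }u\text{ and all }T\ge T_0 .$$
We work on this event. A multiple of $w_T$ then lies between $\mu$ and $\lambda\mu$, where $\mu=\frac1T\sum_{t\le T}\mu_t$.

**Parts (a) and (d).** For any centres, $w_T$ is $(p_+,\lambda)$-low and $(p_-,\lambda)$-high. Apply Propositions 1(ii) and 2(ii), noting that $\sqrt\lambda\le\lambda$.

**Part (b).** If the first $T$ centres equal $u^*$, then $w_T$ is $(p_+,\lambda)$-high. Proposition 2(ii) gives the first claim. Under the hypotheses of the second claim, it shows that every fit at time $T$ isolates $u^*$. The next on-policy centre is then $u^*$ again, and induction from $T=T_0$ completes the proof.

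**Part (c).** Use the game of Proposition 1(ii) with $p=p_-\le\frac12$. If none of the first $T$ centres has a coordinate equal to 1, then $w_T$ is $(p_-,\lambda)$-low. So every fit at time $T$ misses $u^*$, and the next on-policy centre has no coordinate equal to 1. Again we conclude by induction from $T=T_0$. ∎

### A.6 $m$-step tasks

*Proof of Corollary 1.* Let $Q_j(x,\cdot)$ be the target at step $j$, and let $M_j(x)=\max q_j(x,\cdot)$. The targets are nonnegative by Lemma 1 and backward induction. Proposition 2(i) gives $M_j(x)\ge\max Q_j(x,\cdot)/(1+\sigma)$. By backward induction, $M_1$ is at least $(1+\sigma)^{-m}$ times the optimal return.

By Lemma 1, some maximiser $u$ of $q_j(x,\cdot)$ has $Q_j(x,u)\ge M_j(x)$. The policy that always plays such an action earns at least $M_1$, again by backward induction.

For the second claim, take $f$ from Proposition 1(ii) and use one state per step. At step $j$, an action $u\ne u^*$ ends the episode with reward $H^{j-1}f(u)$. The action $u^*$ advances with reward 0 if $j<m$, and pays $H^m$ if $j=m$.

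The target at step $j$ is $H^{j-1}(f+H_j\mathbf 1_{\{u^*\}})$, where $H_m=H$ and $H_j=M_{j+1}/H^{j-1}$ for $j<m$. If $0<H_j\le H$, then $q_j$ misses $u^*$ by Proposition 1(ii). Lemma 1 then gives $0<M_j\le H^{j-1}$, so $0<H_{j-1}\le H$.

By induction, $q_1$ misses $u^*$. Every policy that plays maximisers therefore earns at most 1, while the optimal return is $H^m$. ∎
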